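# Lifted Linear Programs for American Puts with *h* Exercise Rights Need Multipliers of Degree *h*

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the lower hedging price of an American put with $h\ge2$ exercise rights on a non-recombinant tree with a positive interest rate. Contrary to a conjecture of Giandomenico and Pınar, the linear programming relaxation of the buyer's problem can be inexact. Our main result concerns the stronger relaxations obtained by multiplying the constraints by nonnegative polynomials of degree $\ell$ in the exercise variables. Degree $h$ always gives the price, and degree $h-1$ sometimes does not. As $h\to\infty$, the worst-case relative error is of order $h^{-1/2}$ for $\ell\le\alpha h$ with any fixed $\alpha<1$. For $\ell=o(h)$ it is asymptotic to $\sqrt{2/(\pi h)}$, just as it is without lifting. No fixed level of the Sherali–Adams hierarchy reduces the worst-case error at all; with two rights it remains 25%.

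**Keywords** American put • Multiple exercise rights • Lower hedging price • Lift-and-project • Sherali–Adams hierarchy • Min–max representation

## 1 Introduction

The buyer of an American option in an incomplete market chooses an exercise policy together with a hedge. On a scenario tree this is a mixed-integer program. With one exercise right its linear programming relaxation is exact; see Pennanen and King [19] and Camcı and Pınar [5]. Giandomenico and Pınar [8] extended exactness to $h$ rights for calls, and for puts at zero interest, by showing that exercise may be postponed to the last $h$ dates. From this they derived a min–max formula for the price. They conjectured that the relaxation remains exact for puts at positive interest [8, Conjecture 1].

Under a single pricing measure, Bardou et al. [2] prove that swing contracts with integer volume limits admit bang-bang optimal policies. Randomized or gradual exercise matters under transaction costs (Chalasani and Jha [6], Roux and Zastawniak [20]) and in semi-static trading (Bayraktar and Zhou [3]). Laeven et al. [11] and Li [14] treat multiple stopping under nonlinear expectations. We have found no published resolution of the conjecture.

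The standard remedy for an inexact relaxation is to multiply its constraints by polynomials in the binary variables and linearize, following Sherali and Adams [23], Lovász and Schrijver [15] and Lasserre [12]. Grigoriev [9] and Laurent [13] give degree lower bounds for pure 0–1 problems. Such liftings are dual to decision rules in robust optimization; see Zhen et al. [24]. For the buyer's problem the dual of degree $\ell$ is

$$W_\ell=\min_{\deg Q(\cdot)\le \ell}\ \max_{e}\ \mathbb E^{Q(e)}\Big[\sum_t F_te_t\Big],$$

where the martingale measure $Q(e)$ may react polynomially to the exercise policy $e$. The min–max formula of [8] is the case $\ell=0$.

We show that, once interest is positive, the degree needed for puts jumps from $0$ to exactly $h$. Moreover, degree $o(h)$ removes only a vanishing fraction of the worst-case error. As a benchmark we compute that error at degree zero. The resulting Erlang loss constant also occurs in the work of Elmachtoub and Shi [7] on reusable resources, and a close relative occurs in Aminian et al. [1].

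These are limits on relaxations and on dual representations. The price itself can be computed by backward induction. We do not treat multipliers involving the portfolio variables, or general cutting planes. Errors are relative, and the worst-case markets are specially constructed.

Section 2 describes the market and Sect. 3 the relaxations. Section 4 states and proves the results, and Sect. 5 concludes.

## 2 The Scenario Tree and Multiple Exercise Claims

Let $\mathcal N$ be a finite tree with root $0$ and all leaves at date $T$. A node $n$ has date $t(n)$, parent $n^-$ and children $\mathcal C(n)$. Its path from the root, including $n$, is $\mathcal A(n)$. Leaves are denoted by $\omega$. The riskless asset grows by a factor $R$ per period, and the stock price is $Z_n>0$. Discounted prices are $S_n=(1,R^{-t(n)}Z_n)$. The martingale measures form the set

$$\mathcal Q=\Big\{q\ge0:\ q_0=1,\ \ q_nS_n=\sum_{m\in\mathcal C(n)}q_mS_m\text{ for }t(n)<T\Big\}.$$

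We assume no arbitrage, that is, $\mathcal Q$ has a strictly positive element.

A claim has discounted payoffs $F_n\ge0$. For the put with strike $K$, $F_n=R^{-t(n)}(K-Z_n)^+$. The set $E$ of *policies* consists of the vectors $e\in\{0,1\}^{\mathcal N}$ with at most $h$ ones on each path. Write $G_\omega(e)=\sum_{n\in\mathcal A(\omega)}F_ne_n$. By linear programming duality for fixed $e$ [10], the buyer's price is

$$U=\max_{e\in E}\min_{q\in\mathcal Q}\sum_\omega q_\omega G_\omega(e).$$

Let $\mathcal E_nY$ be the minimum of $\sum_{m\in\mathcal C(n)}p_mY_m$ over the one-step martingale probabilities $p$ at $n$, with $\mathcal E_n=0$ at leaves. These probabilities can be chosen separately at each node. Hence the inner minimum above is $Y_0$, where $Y_n=F_ne_n+\mathcal E_nY$. Likewise $U=U_0(h)$, where

$$U_n(0)=0,\qquad U_n(k)=\max\{\mathcal E_nU(k),\ F_n+\mathcal E_nU(k-1)\}.\tag{1}$$

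We shall build our examples in a simpler model.

**Definition 1.** A *payoff tree* is a tree with a constant discounted stock price and arbitrary payoffs $f_n\ge0$, called labels. Branches that end before date $T$ are extended by nodes with label zero.

In a payoff tree every distribution $p$ on the leaves is a martingale measure, so $U=\max_e\min_\omega G_\omega(e)$.

**Lemma 1.** *Let $R>1$ and $K>0$. Enlarge a payoff tree by attaching to each non-leaf node one new chain running to date $T$. The enlarged tree has arbitrage-free stock prices for which the put vanishes on the new nodes. Furthermore, for some $\varepsilon>0$, there is a linear bijection $q\mapsto p$ between the martingale measures of the two trees such that $q_nF_n=\varepsilon p_nf_n$ on the old nodes.*

*Proof.* Put $H=2RK$, $w_0=1$ and $Z_0=K-\varepsilon f_0$. For an old child $m$ of $n$, define $w_m$ and $Z_m$ by

$$w_m=w_n\frac{H-RZ_n}{H-Z_m},\qquad \frac{K-Z_m}{H-Z_m}=\frac{\varepsilon f_mR^{t(m)}}{w_n(H-RZ_n)}.$$

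By induction on the date, as $\varepsilon\to0$ each $Z_m\le K$ tends to $K$ and each $w_m$ has a positive limit. Fix $\varepsilon$ so that all these prices lie in $(K/R,K]$. Then $0<w_m<w_n$ and $w_mF_m=\varepsilon f_m$. On each new chain let the price start at $H$ and grow by the factor $R$.

Eliminating the mass of the new child from the martingale equations at $n$ leaves

$$q_n(H-RZ_n)=\sum_{m\text{ old}}q_m(H-Z_m).$$

With $p_n=q_n/w_n$ this reads $p_n=\sum_mp_m$. Conversely, any distribution $p$ gives the new child the mass $\sum_m(w_n-w_m)p_m\ge0$. This mass is positive when $p$ is strictly positive, so there is no arbitrage. □

## 3 The Formulation

The buyer's problem AP1 of [8] is

$$\begin{array}{ll}\max& v\\ \text{s.t.}&S_0\cdot\theta_0=F_0e_0-v,\\ &S_n\cdot(\theta_n-\theta_{n^-})=F_ne_n\quad(n\ne0),\\ &S_\omega\cdot\theta_\omega\ge0\quad\text{for all leaves }\omega,\\ &e\in E.\end{array}$$

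Its value is $U$. The relaxation AP2 allows $0\le e_n\le1$ with sum at most $h$ on each path. We call its value $V$.

Let $D$ be either $E$ or the cube $\{0,1\}^{\mathcal N}$. Let $\mathcal P_\ell(D)$ be the cone of nonnegative functions on $D$ given by polynomials of degree at most $\ell$. This cone is polyhedral, so the following problem, AP$(\ell,D)$, is a linear program:

$$\begin{array}{ll}\max&\sum_{e\in D}v(e)\\ \text{s.t.}&S_0\cdot\theta_0(e)=\mu(e)F_0e_0-v(e)\quad(e\in D),\\ &S_n\cdot(\theta_n(e)-\theta_{n^-}(e))=\mu(e)F_ne_n\quad(e\in D,\ n\neq0),\\ &\sum_{e\in D}p(e)\,S_\omega\cdot\theta_\omega(e)\ge0\quad\text{for all }\omega\text{ and }p\in\mathcal P_\ell(D),\\ &\mu\text{ is a probability distribution supported on }E.\end{array}$$

Its value is denoted by $W_\ell$ when $D=E$ and by $\overline W_\ell$ when $D$ is the cube.

These programs are at least as strong as the usual liftings. Given a feasible solution and a monomial $e^I=\prod_{n\in I}e_n$, assign to the linearized variables $e^I$, $e^I\theta_n$ and $e^Iv$ the values

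$$\sum_e e^I\mu(e),\qquad\sum_e e^I\theta_n(e),\qquad\sum_e e^Iv(e).$$

This assignment satisfies the linearized product of any constraint of AP1 with any member of $\mathcal P_\ell(D)$.

Level $\ell$ of the Sherali–Adams hierarchy uses as multipliers the products of $\ell$ factors $e_n$ or $1-e_n$. Its value therefore lies between $\overline W_\ell$ and $V$, even if sum-of-squares multipliers of degree at most $\ell$ are added. The program with $D=E$ also admits products of the constraints on the number of exercises, and every other multiplier of degree at most $\ell$ that is nonnegative on policies.

**Definition 2.** A *response of degree $\ell$* on $D$ is a map $q:D\to\mathcal Q$ whose coordinates are polynomials of degree at most $\ell$. Its *value* is $\max_{e\in E}\sum_\omega q_\omega(e)G_\omega(e)$.

**Lemma 2.** *The value of* AP$(\ell,D)$ *is the least value of a response of degree $\ell$ on $D$. Consequently $U\le W_\ell\le\overline W_\ell\le W_0=V$.*

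*Proof.* Attach multipliers $q_n(e)$ to the equations. The free variable $v(e)$ forces $q_0(e)=1$. The variables $\theta_n(e)$ force the martingale equations at non-leaf nodes, and $q_\omega(\cdot)\in\mathcal P_\ell(D)$ at leaves. Maximizing over $\mu$ gives the value of the response. Both programs are feasible, so strong duality applies.

In depth-first order, the leaves below any node are consecutive. The path constraints thus form an interval matrix, which is totally unimodular. Hence the exercise vectors of AP2 form $\operatorname{conv}E$, and the minimax theorem gives $W_0=V$. The inequalities follow from Definition 2. □

By Lemmas 1 and 2, a binary payoff tree yields a put on a tree with at most three children per node, with $U$, $W_\ell$ and $\overline W_\ell$ all multiplied by $\varepsilon$. Responses transfer in one direction by ignoring the new exercise variables, and in the other by setting them to zero. It therefore suffices to prove our lower bounds for binary payoff trees.

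## 4 The Main Result

Fix $R>1$ and $K>0$. A *trinomial put* will mean the put on an arbitrage-free tree of any horizon, with at most three children per node and with $U>0$. Let $\Gamma(h,\ell)$ be the supremum of $W_\ell/U$ over trinomial puts with $h$ rights. Define

$$\Pi_k(a)=\sum_{i=0}^k\frac{a^i}{i!},\qquad\rho_h=\frac{\Pi_h(h-1)}{\Pi_{h-1}(h-1)}.$$

For example, $\rho_2=5/4$ and $\rho_3=19/15$.

**Proposition 1.** *For every $R>1$, $K>0$ and $h\ge2$ the following hold.*

1. *Every claim satisfies $W_h=U$. Some trinomial put with $T=2h$ and $O(h^3)$ nodes has $W_{h-1}>U$.*
2. *For $0\le\ell\le h-2$,*
$$1+\frac{(h-1-\ell)^2}{400\,h^{5/2}}\ \le\ \Gamma(h,\ell)\ \le\ \Gamma(h,0)=\rho_h.$$
3. *If $h\to\infty$ and $\ell=o(h)$, then $\ \Gamma(h,\ell)-1\sim\rho_h-1\sim\sqrt{2/(\pi h)}$.*

We prove part 1 here, part 2 in Sects. 4.1 and 4.2, and part 3 in Sect. 4.3. The trees used for parts 2 and 3 are exponentially large in $h$.

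*Proof of part 1.* Given $e\in E$, let $q(e)$ use at node $n$ one-step probabilities attaining $\mathcal E_nU(k)$, where $k$ is the number of rights left after the decision at $n$. Fix one such choice for each pair $(n,k)$. By (1) and backward induction, the expected payoff of $e$ under $q(e)$ is at most $U$. The coordinate $q_\omega(e)$ depends only on the variables along $\mathcal A(\omega)$, so it is a multilinear polynomial in them. Its monomials of degree above $h$ vanish on $E$. Hence $W_h=U$.

For the second statement put $m=h-2$, $N=4(h-1)$ and $u=\sum_{j=1}^m4j+2N+1$. Take the chain

$$a_1,b_1,\dots,a_m,b_m,a',a_{h-1},$$

with label $4j$ at $a_j$, label $4j+4$ at $b_j$ and label $N$ at $a'$. These labels are nondecreasing. Below $a_{h-1}$ attach a chain $A$ with labels $(N+2,N-1,N-1)$ and a chain $B$ with labels $(N+1,N+1)$. For $j\le m$, give $a_j$ a second child, an *exit* leaf with label $u-\sum_{i<j}4i$.

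We first show $U\le u$. Given a policy, let $j\le h-1$ be the least index such that fewer than $j$ rights are used up to and including $a_j$. Exactly $j-1$ have then been used, for at most $\sum_{i<j}4i$.

- If $j\le m$, the path through the $j$th exit pays at most $u$.
- If $j=h-1$, two rights remain, and the path through $A$ pays at most $u$.
- If there is no such $j$, the first $h-1$ exercises pay at most $\sum_{i\le h-1}4i$, and the path through $B$ pays at most $u$.

**Table 1** Six exercise patterns and their cash flows from $a'$ onward

| Pattern | $a',a_{h-1}$ | $A$ | $B$ | Cash via $A$ | Cash via $B$ |
|---|---|---|---|---|---|
| $P_1$ | 00 | 110 | 11 | $2N+1$ | $2N+2$ |
| $P_2$ | 00 | 101 | 11 | $2N+1$ | $2N+2$ |
| $P_3$ | 00 | 011 | 11 | $2N-2$ | $2N+2$ |
| $P_4$ | 10 | 100 | 01 | $2N+2$ | $2N+1$ |
| $P_5$ | 01 | 100 | 10 | $2N+2$ | $2N+1$ |
| $P_6$ | 11 | 000 | 00 | $2N$ | $2N$ |

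For $x\in\{0,1\}^m$ and a pattern $P$ from Table 1, define $e(x,P)\in E$ as follows. It takes the value $1-x_j$ at $a_j$ and $x_j$ at $b_j$ for $j\le m$, exercises at every exit, and follows $P$ from $a'$ onward.

Suppose a response $q$ of degree $h-1$ has value at most $u$. Let $q_A(x,P)$ be the probability that it assigns to the path through $A$. Every exit path pays at least $u$, and more than $u$ if $x=0$. If $x\ne0$, the paths through $A$ and $B$ pay at least $u+1$, so $q_A(x,P)=0$. At $x=0$, the table forces $q_A=1$ for $P_1,P_2$ and $q_A=0$ for $P_4,P_5$.

Write $|x|$ for the number of ones in $x$, and consider

$$\Psi(P)=\sum_x(-1)^{|x|}q_A(x,P)=q_A(0,P)\in[0,1].$$

The alternating sum annihilates every monomial that misses some $x_j$. The surviving monomials have degree at most $h-1-m=1$ in $P$, so $\Psi$ is affine. Since $P_1+P_2-P_3=P_4+P_5-P_6$, we obtain $2-\Psi(P_3)=-\Psi(P_6)$, which is impossible. Thus $W_{h-1}>u\ge U$, and $e(0,P_1)$ shows that $U=u>0$. The payoff tree has depth $2h$ and $O(h^2)$ nodes after extension, so Lemma 1 finishes the proof. □

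One may require, as [8] does, that siblings have distinct stock prices. This holds in part 1, where siblings have distinct labels. Elsewhere it can be arranged by changing the labels by at most $\eta$, which changes every value by at most $h\eta$ and affects none of the suprema.

The conjecture of [8] already fails on a very small tree.

*Example (Put with Two Rights in Two Periods).* Let $R=1.1$, $K=100$ and $Z_0=90$. At date 1 the price is $50$, $99$ or $148$. From $99$ it moves to $20$ or $197.8$, while the other two prices grow by the factor $R$. One extreme martingale measure is concentrated on $99$, and the other gives equal weight to $50$ and $148$.

Count cash in date-2 money. Waiting at the root is worth $\min\{1.1+40,\ 27.5+22.5\}=41.1$. Exercising there is worth $12.1+\min\{40,27.5\}=39.6$. Exercising $0.4$ of a right is worth $\min\{45.5,\ 45.84\}$. Hence $V/U\ge45.5/41.1>1.1$.

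### 4.1 Degrees Proportional to the Number of Rights

The next lemma says that a density of low degree cannot concentrate near one vertex of the cube. Its proof follows the method of Borwein, Erdélyi and Kós [4] for polynomials with a multiple zero.

**Lemma 3.** *If $p\ge0$ on $\{0,1\}^n$ has degree at most $\ell<n$, then*
$$\sum_xp(x)|x|\ge\frac{(n-\ell)^2}{50n}\sum_xp(x).$$

*Proof.* Assume $\sum_xp(x)=1$. Put $m=n-\ell$ and $g(z)=\sum_xp(x)z^{|x|}$. A monomial $x^I$ contributes a multiple of $z^{|I|}(1+z)^{n-|I|}$, so $g$ vanishes to order at least $m$ at $-1$. On the closed unit disc, $|g|\le1$ and $|g^{(m)}|\le n^m$. Taylor's formula gives

$$|g(z)|\le\frac{(n|1+z|)^m}{m!}\le\Big(\frac{\mathrm e\,n|1+z|}{m}\Big)^m.$$

Thus $\log|g|\le-m$ on an arc of the unit circle of length $2m/(\mathrm e^2n)$. The function $\log|g|$ is subharmonic, and the Poisson kernel at $1/2$ is at least $1/3$. Hence $\log g(1/2)\le-m^2/(3\pi\mathrm e^2n)$. Jensen's inequality gives $\log g(1/2)\ge-(\log2)\sum_xp(x)|x|$. Finally, $3\pi\mathrm e^2\log2<50$. □

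*Proof of the first inequality in part 2.* Put $n=h-1$, $L=\lceil\sqrt{2n}\rceil\le2\sqrt n$ and $J=2Lh+n/2$. Take the tree of walks $z_0=L,z_1,\dots,z_{2n}$ with steps $\pm1$, absorbed at $0$ and $2L$. The label at date $t<2n$ is $z_t$. The label at the leaf is $J-\frac12\sum_{t<2n}z_t>0$.

Given a policy, follow the path that, until absorption, moves up after an exercise and down otherwise. If all $h$ rights are used before date $2n$, this path pays at most $2Lh$. Otherwise put $\xi_t=2e_t-1$ for $t<2n$. Then $\sum_t\xi_t\le0$, and the path pays at most $J+\frac12\sum_t\xi_tz_t$. Let $\tau$ be the absorption time, or $2n$ if there is none. Then

$$\sum_{t<\tau}\xi_tz_t=\tfrac12(z_\tau^2-L^2-\tau).$$

- Without absorption, $z_\tau\le L$, so $\sum_t\xi_tz_t\le-n$.
- With absorption at $0$, $\sum_t\xi_tz_t\le-L^2/2\le-n$.
- With absorption at $2L$, we have $\sum_{t\ge\tau}\xi_t\le-L$, so $\sum_t\xi_tz_t\le\frac32L^2-2L^2\le-n$.

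In all cases the path pays at most $2Lh$. Hence $U\le2Lh$.

For $x\in\{0,1\}^n$, let $e(x)$ exercise on every path at the dates $2j+x_j$, $0\le j<n$, and at date $2n$. Then

$$G_\omega(e(x))=J+\sum_j\Big(z_{2j+x_j}-\frac{z_{2j}+z_{2j+1}}2\Big).$$

Choose $a_j(\omega)\in\{0,1\}$ to minimize $z_{2j+a_j}$. Each summand is at least $-1/2$, and is nonnegative if $x_j\ne a_j(\omega)$. Writing $\operatorname{dist}$ for Hamming distance, we get

$$G_\omega(e(x))\ge2Lh+\tfrac12\operatorname{dist}(x,a(\omega)).$$

For a response of degree $\ell$, each function $x\mapsto q_\omega(e(x))$ is nonnegative and has degree at most $\ell$. Apply Lemma 3 with the origin moved to $a(\omega)$, sum over $\omega$ and divide by $2^n$. This gives

$$W_\ell\ge2Lh+\frac{(n-\ell)^2}{100n}.$$

Dividing by $U=2Lh$ and using $200Lhn\le400h^{5/2}$ proves the inequality. □

### 4.2 The Case of Degree Zero

Put $c_k=0$ for $k\le0$. For $k\ge1$ put

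$$c_k(y)=\frac1y\quad(0<y\le1),\qquad c_k(y)=\frac{\Pi_{k-1}(y-1)}{\Pi_k(y-1)}\quad(y\ge1).$$

For $y\ge1$, the quantity $1-c_k(y)$ is Erlang's loss probability with $k$ servers and load $y-1$. It is nonincreasing in $k\ge0$, and it is convex in $k\ge0$ by Messerli's theorem [17]. From $\Pi_k'=\Pi_{k-1}$ we get

$$c_k'=-c_k(c_k-c_{k-1})\qquad(y\ge1).\tag{2}$$

**Lemma 4.** *Every claim satisfies $V\le\rho_hU$.*

*Proof.* Let $k\ge1$, $y'>0$, $a\in[0,1]$, $y=y'+a$ and $\lambda=ac_k(y)$. Then $0\le\lambda\le1$. We claim that

$$(1-\lambda)c_k(y')+\lambda c_{k-1}(y')\ge c_k(y).\tag{3}$$

For $k=1$ this is an identity, because $c_1(y)=1/y$. For $k\ge2$ and $y'\le1$, the left side is $c_k(y')$, and $c_k$ is nonincreasing.

Now let $k\ge2$ and $y'\ge1$. By (2),

$$(1/c_k)'=1-c_{k-1}/c_k,\qquad\big(\log(c_{k-1}/c_k)\big)'=c_k-2c_{k-1}+c_{k-2}\le0.$$

So $1/c_k$ is convex on $[1,\infty)$. Its tangent inequality at $y'$, multiplied by $c_k(y)c_k(y')$, is (3).

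Let $e$ be optimal for AP2, so that $V=Y_0$ with $Y_n=F_ne_n+\mathcal E_nY$. For $\eta>0$ put $y_n=h+\eta-\sum_{m\in\mathcal A(n)\setminus\{n\}}e_m$. We show $U_n(k)\ge c_k(y_n)Y_n$ by backward induction; the case $k=0$ is trivial. Take $a=e_n$ and $y=y_n$, and average the two terms of (1) with weights $1-\lambda$ and $\lambda$:

$$U_n(k)\ge\lambda F_n+\big[(1-\lambda)c_k(y')+\lambda c_{k-1}(y')\big]\mathcal E_nY\ge c_k(y_n)Y_n.$$

Apply this at the root with $k=h$, let $\eta\to0$, and use $c_h(h)=1/\rho_h$. □

The remaining lower bounds share one construction. Fix an integer $M\ge2$, and put $\beta=1/M$ and $T=M(h-1)$. Choose a function $c(k,y)$ that is nondecreasing in $k$. A node at date $t$ carries a state $(k,y,s)$ with $y=h-t\beta$, starting from $(h,h,1)$. Choose also a rule that stops the construction only at integer $y$, and at the latest at $y=1$.

- At a node that is not stopped, put
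$$d=c(k,y-\beta)-c(k-1,y-\beta),\qquad s'=\frac{s}{1+\beta d}.$$
The node has label $s'd$ and children $(k,y-\beta,s')$ and $(k-1,y-\beta,s')$.
- A stopped node begins a chain running to date $T$. If $k<y$, all labels of the chain are $s/y$. If $k\ge y$, they are zero except for the label $s$ at date $T$.

Divide the dates $0,\dots,T-1$ into $h-1$ blocks of $M$ consecutive dates. A *calendar* is a policy that exercises at one date of each block and at $T$, using the same dates on all paths.

**Lemma 5.** *A uniformly random calendar has expected payoff $1$ on every path. Moreover, suppose that $\delta,\eta\ge0$ satisfy*

$$\frac{c(k,y-\beta)}{1+\beta d}\le c(k,y)+\delta\quad\text{at nodes with }k\ge0\text{ before stopping},$$

$$\min\{k/y,1\}\le c(k,y)+\eta\quad\text{at stopped nodes with }k\ge0.$$

*Then $U\le c(h,h)+T\delta+\eta$.*

*Proof.* Each date before $T$ is used with probability $\beta$. A final chain therefore pays $s$ on average, and the identity $\beta s'd+s'=s$ telescopes to the first statement.

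Given a policy, follow the path on which $k$ is the number of remaining rights. Consider the cash received so far plus $s\,c(k,y)$. Whether or not the holder exercises, one step changes this quantity by $s'c(k,y-\beta)-s\,c(k,y)\le s\delta\le\delta$. The final chain pays at most $s\min\{k/y,1\}\le s\,c(k,y)+\eta$. □

To complete part 2, take $c(k,y)=c_k(y)$ and stop at $y=1$. By (2), for fixed $h$ we may take $\delta=O(\beta^2)$ and $\eta=0$. The average calendar is feasible for AP2, so

$$V\ge1,\qquad U\le1/\rho_h+O(\beta).\tag{4}$$

Together with Lemmas 2 and 4, this gives $\Gamma(h,\ell)\le\Gamma(h,0)=\rho_h$. □

### 4.3 The Case of Sublinear Degree

*Proof of part 3.* If $X$ is Poisson with mean $h-1$, then $\rho_h-1=\mathbb P(X=h)/\mathbb P(X\le h-1)$. This is asymptotic to $\sqrt{2/(\pi h)}$ by Stirling's formula and the central limit theorem. It remains to bound $\Gamma(h,\ell)$ from below. We build a nearly extremal tree whose labels vary slowly, so that a response gains little from reading a few exercise dates.

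*Step 1: the tree.* Let $r=\varphi/\Phi$ be the ratio of the standard normal density to its distribution function. We use the classical Mills ratio bounds (see [22]):

$$-1<r'<0,\qquad r(x)\le2\varphi(x)\ \ (x\ge0),\qquad r(x)\le|x|+1/|x|\ \ (x<0).$$

Fix $b>0$ and $M$, and put $g(z,u)=u^{-1/2}\,r\big((z+b)/\sqrt u\big)$. This is the logarithmic $z$-derivative of $\Phi((z+b)/\sqrt u)$, which solves the heat equation. The Cole–Hopf calculation gives

$$g_u=gg_z+\tfrac12g_{zz}.\tag{5}$$

Use the construction of Sect. 4.2 with

$$\sigma=h^{-1/2},\qquad z=\sigma(k-y),\qquad u=\sigma^2y,\qquad c(k,y)=1-\sigma g(z,u).$$

Let $L=b+1/b$. Since $g(0,u)\to0$ as $u\to0$, we can choose $u_0\in(0,1)$ with $g(0,u)\le b$ for $u\le u_0$. Stop at the first integer $y$ at which $|z|\ge L$ or $u\le u_0$.

For large $h$, all states up to stopping lie in the rectangle $[-L-1,L+1]\times[u_0/2,1]$. Let $C_b$ bound $|g_{zz}|$ there; it does not depend on $M$. The implied constants below may depend on $b$ and $M$.

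*Step 2: the price.* At a stopped node we have $g\le z^-/u+b$, where $z^-=\max\{-z,0\}$. There are three cases.

- If $u\le u_0$, use $g(0,u)\le b$ and $-1/u<g_z<0$.
- If $z\le-L$, then $g\le(|z|-b)/u+1/(|z|-b)\le|z|/u+b$.
- If $z\ge L$, then with $x=(z+b)/\sqrt u$ we have $g\le2x\varphi(x)/(z+b)\le1/L\le b$.

Since $\min\{k/y,1\}=1-\sigma z^-/u$, we may take $\eta=b\sigma$.

Before stopping, Taylor expansion at $(z,u)$ gives

$$c(k,y-\beta)-c(k,y)=-\beta\sigma^2g_z+\beta\sigma^3\big(g_u-\tfrac\beta2g_{zz}\big)+O(\sigma^4),$$

$$d=-\sigma^2g_z+\tfrac{1-2\beta}2\sigma^3g_{zz}+O(\sigma^4).\tag{6}$$

Combining these with (5),

$$\begin{aligned}\frac{c(k,y-\beta)}{1+\beta d}-c(k,y)&=\beta\sigma^3\Big(g_u-gg_z-\tfrac{1-\beta}2g_{zz}\Big)+O(\sigma^4)\\&=\tfrac12\beta^2\sigma^3g_{zz}+O(\sigma^4).\end{aligned}$$

As $T\le1/(\beta\sigma^2)$, Lemma 5 yields

$$U\le1-\sigma\big(r(b)-b-C_b\beta\big)+O(\sigma^2).\tag{7}$$

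*Step 3: the responses.* Within a block before stopping, $z$ changes by $O(\sigma)$, while $u$ and $s$ change by $O(\sigma^2)$. By (6), the labels along a path therefore vary by $O(\sigma^3)$ within such a block. In a block after stopping they are constant.

Let $x$ be a uniformly random calendar. Its choices in the $h-1$ blocks are independent. Lemma 5 and Hoeffding's lemma give a constant $C$, independent of $h$ and $\omega$, such that

$$\mathbb E\exp\big(\lambda(1-G_\omega(x))\big)\le\exp(C\lambda^2\sigma^4)\qquad(\lambda>0).\tag{8}$$

Let $q$ be a response of degree $\ell$. A calendar is described by $T$ indicator bits, so the functions $q_\omega(x)$ span a space of dimension at most $\Lambda=\sum_{i\le\ell}\binom Ti$. Here $\log\Lambda=o(h)$, because $T=M(h-1)$ and $\ell=o(h)$.

Choose a calendar $x_\omega$ maximizing $q_\omega$. The matrix $(q_{\omega'}(x_\omega))_{\omega,\omega'}$ is stochastic and has rank at most $\Lambda$. Its eigenvalues have modulus at most one, so its trace satisfies

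$$\sum_\omega\max_xq_\omega(x)\le\Lambda.\tag{9}$$

This is the dimension bound on storable information of Matsumoto and Kimura [16]. We combine it with (8) as in the selection bias estimates of Russo and Zou [21]. Put $\Delta=\mathbb E\sum_\omega q_\omega(x)(1-G_\omega(x))$. By Jensen's inequality, (8) and (9),

$$\exp(\lambda\Delta)\le\mathbb E\sum_\omega q_\omega(x)\exp\big(\lambda(1-G_\omega(x))\big)\le\Lambda\exp(C\lambda^2\sigma^4).$$

Optimizing over $\lambda$ gives $\Delta\le2\sigma^2\sqrt{C\log\Lambda}=o(\sigma)$. The value of $q$ is at least $1-\Delta$, so $W_\ell\ge1-o(\sigma)$. Also $U>0$ by Lemma 4. With (7),

$$\liminf_{h\to\infty}\sqrt h\,\big(\Gamma(h,\ell)-1\big)\ge r(b)-b-C_b/M.$$

Let $M\to\infty$ and then $b\to0$. The right side tends to $r(0)=\sqrt{2/\pi}$. □

### 4.4 The Sherali–Adams Hierarchy

Exactness at degree $h$ used multipliers that need only be nonnegative on $E$. If they must be nonnegative on the whole cube, no fixed degree improves the worst case, even for two rights.

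**Proposition 2.** *Fix $R>1$, $K>0$, $h\ge2$ and $\varepsilon>0$. There are $\kappa>0$ and trinomial puts with arbitrarily large horizon $T$ and $O(T^2)$ nodes such that*
$$\overline W_\ell\ge(\rho_h-\varepsilon)U\qquad\text{for all }\ell\le\kappa\sqrt T.$$
*In particular, at every fixed level of the Sherali–Adams hierarchy, the supremum over trinomial puts of the ratio of its value to the price is exactly $\rho_h$.*

*Proof.* Start from the tree used for (4), with $\beta$ small and fixed. Give each node before stopping the children $(j,y-\beta,s')$ for all $0\le j\le k$. A random calendar still has expected payoff $1$ on each path. Call this the base tree, and let $\nu$ be its number of nodes.

Replace each non-leaf node by a chain of $N$ copies with the same label. Concavity of $c_k$ in $k$ gives

$$id+c_{k-i}(y-\beta)\le c_k(y-\beta)\qquad(0\le i\le k).$$

The proof of Lemma 5 therefore still applies when $i$ rights are used on one chain, and $U\le1/\rho_h+O(\beta)$ uniformly in $N$. Make the tree binary by inserting nodes with label zero, which does not change $U$. The number of leaves is independent of $N$. The horizon is $\Theta(N)$, and the market of Lemma 1 has $O(N^2)$ nodes.

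We next use an argument of the type introduced by Nisan and Szegedy [18]. Let $f:\{0,1\}^N\to[0,1]$ be multilinear of degree at most $\ell$. The polynomial $t\mapsto f(t,\dots,t)$ maps $[0,1]$ into itself. By Markov's inequality for polynomials, its derivative at $0$ has modulus at most $\ell^2$. With $\mathbf 1_i$ the unit vectors, this says

$$\Big|\frac1N\sum_{i=1}^Nf(\mathbf 1_i)-f(0)\Big|\le\frac{\ell^2}N.\tag{10}$$

Let $q$ be a response of degree $\ell$ on the cube. Let $e^\circ$ exercise exactly at the leaves of the base tree. Some calendar $x$ of the base tree satisfies $\sum_\omega q_\omega(e^\circ)G_\omega(x)\ge1$. Obtain a random policy $e$ from $e^\circ$ by also exercising at an independent, uniformly chosen copy of each non-leaf node used by $x$. Then $G_\omega(e)=G_\omega(x)$ for every path.

Applying (10) to one chain at a time gives

$$|\mathbb E\,q_\omega(e)-q_\omega(e^\circ)|\le\nu\ell^2/N.$$

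Hence $\overline W_\ell\ge1-C'\ell^2/N$, where $C'$ depends only on the base tree. Choosing first $\beta$ and then $\kappa$ small proves the inequality. The last assertion follows from Lemma 4, since the Sherali–Adams value lies between $\overline W_\ell$ and $V$. □

## 5 Conclusions

At zero interest, one martingale measure certifies the buyer's price of a multiple exercise put. At any positive rate, a measure that reacts polynomially to the exercise policy may need degree $h$, and this degree always suffices. Degree $o(h)$ leaves the worst-case relative error asymptotically unchanged, and fixed levels of the Sherali–Adams hierarchy leave it exactly unchanged.

For $0<\alpha<1$, Proposition 1 places every limit point of $\sqrt h\,(\Gamma(h,\lfloor\alpha h\rfloor)-1)$ between $(1-\alpha)^2/400$ and $\sqrt{2/\pi}$. Whether the limit exists, and its value, remain open.

## References

1. M.R. Aminian, R. Niazadeh, P. Nuti, Stationary online contention resolution schemes: theory and applications to Bayesian online resource allocation. arXiv:2603.21532 (2026)
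2. O. Bardou, S. Bouthemy, G. Pagès, When are swing options bang-bang? Int. J. Theor. Appl. Finance **13**(6), 867–899 (2010)
3. E. Bayraktar, Z. Zhou, Arbitrage, hedging and utility maximization using semi-static trading strategies with American options. arXiv:1502.06681 (2015)
4. P. Borwein, T. Erdélyi, G. Kós, Littlewood-type problems on [0,1]. Proc. Lond. Math. Soc. **79**, 22–46 (1999)
5. A. Camcı, M.Ç. Pınar, Pricing American contingent claims by stochastic linear programming. Optimization **58**(6), 627–640 (2009)
6. P. Chalasani, S. Jha, Randomized stopping times and American option pricing with transaction costs. Math. Financ. **11**, 33–77 (2001)
7. A.N. Elmachtoub, J. Shi, The power of static pricing for reusable resources. arXiv:2302.11723 (2023)
8. M. Giandomenico, M.Ç. Pınar, Pricing multiple exercise American options by linear programming, in *Optimal Financial Decision Making under Uncertainty*, ed. by G. Consigli et al. (Springer, 2017), pp. 137–150
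9. D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack. Comput. Complex. **10**, 139–154 (2001)
10. A.J. King, Duality and martingales: a stochastic programming perspective on contingent claims. Math. Program. Ser. B **91**, 543–562 (2002)
11. R.J.A. Laeven, J.G.M. Schoenmakers, N.F.F. Schweizer, M. Stadje, Robust multiple stopping – a pathwise duality approach. arXiv:2006.01802 (2020)
12. J.B. Lasserre, An explicit equivalent positive semidefinite program for nonlinear 0–1 programs. SIAM J. Optim. **12**, 756–769 (2002)
13. M. Laurent, A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming. Math. Oper. Res. **28**, 470–496 (2003)
14. H. Li, Optimal multiple stopping problem under nonlinear expectation. arXiv:1908.07174 (2019)
15. L. Lovász, A. Schrijver, Cones of matrices and set-functions and 0–1 optimization. SIAM J. Optim. **1**, 166–190 (1991)
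16. K. Matsumoto, G. Kimura, Information storing yields a point-asymmetry of state space in general probabilistic theories. arXiv:1802.01162 (2018)
17. E.J. Messerli, Proof of a convexity property of the Erlang B formula. Bell Syst. Tech. J. **51**, 951–953 (1972)
18. N. Nisan, M. Szegedy, On the degree of Boolean functions as real polynomials. Comput. Complex. **4**, 301–313 (1994)
19. T. Pennanen, A. King, Arbitrage pricing of American contingent claims in incomplete markets – a convex optimization approach. Working paper (2006)
20. A. Roux, T. Zastawniak, American options with gradual exercise under proportional transaction costs. arXiv:1308.2688 (2013)
21. D. Russo, J. Zou, How much does your data exploration overfit? Controlling bias via information usage. IEEE Trans. Inf. Theory **66**, 302–323 (2020)
22. M.R. Sampford, Some inequalities on Mill's ratio and related functions. Ann. Math. Stat. **24**, 130–132 (1953)
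23. H.D. Sherali, W.P. Adams, A hierarchy of relaxations and convex hull characterizations for mixed-integer zero-one programming problems. Discrete Appl. Math. **52**, 83–106 (1994)
24. J. Zhen, A. Marandi, D. de Moor, D. den Hertog, L. Vandenberghe, Disjoint bilinear optimization: a two-stage robust optimization perspective. INFORMS J. Comput. **34**, 2410–2427 (2022)
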